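# The sub-characteristic condition for Jin–Xin relaxation with unequal speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jin–Xin relaxation of a system of conservation laws allows a different speed in each equation, and relaxation PINNs inherit this freedom. We ask which speeds make small residuals control the error uniformly in the relaxation parameter. The usual eigenvalue condition turns out to be neither necessary nor sufficient. Near a constant state of any strictly hyperbolic system with a convex entropy, we identify the necessary and sufficient condition. For the shallow-water equations we obtain a sharp answer with no restriction on amplitude, governed by the critical Froude number $(a_1^2+a_2^2)/|a_1^2-a_2^2|$. Above it, exact relaxation solutions converge to expansion shocks, however large the speeds $a_1,a_2$ are. On convex sets of states below it, large speeds of ratio at most $1+\sqrt2$ give the uniform estimate and subsequential convergence to entropy solutions.

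## 1. Introduction

Let $u(t,x)\in\mathbb R^n$ solve the hyperbolic system
$$u_t+f(u)_x=0,\qquad u(0,\cdot)=u_0. \tag{1.1}$$
Jin and Xin [6] approximate (1.1) by
$$u_t+v_x=0,\qquad \varepsilon(v_t+A^2u_x)=f(u)-v, \tag{1.2}$$
with $A=\operatorname{diag}(a_1,\dots,a_n)$. Lorin, Tang, Yang and Zhu [11] train a physics-informed neural network (PINN) on (1.2) while decreasing $\varepsilon$. Their analysis uses a bound of the error by the residuals whose constant does not depend on $\varepsilon$. Its hypothesis, read off the Chapman–Enskog expansion, is that
$$\text{the eigenvalues of }A^2-Df(u)^2\text{ are positive.} \tag{1.3}$$
The bound is stated for symmetric positive definite $A$, its proof is written for $n=1$, and the experiments use $A=aI$. We ask what the correct condition is when the speeds differ, and whether it is enough to take them all large.

**Related work.** The convergence theorems of Serre [13] and Bianchini [2] concern $A=aI$. Yong's theory [19] requires a symmetrizer, which for (1.2) exists only if $A$ commutes with $Df$ (Proposition 2.2). Tzavaras [18] and Arvanitis, Makridakis and Tzavaras [1] use the wave-equation form of (1.2). This gives a sufficient condition for matrix speeds, namely that the symmetric part of $\eta''A^2$ dominate a multiple of $Df^\top Df$ for a convex entropy $\eta$. Spectral conditions for viscosity matrices, and their relation to shock profiles, go back to Conley and Smoller [3] and Majda and Pego [12]. For hyperbolic regularizations such conditions give decay of small smooth perturbations [5, 16] and enter the stability theory of profiles [17]. The linear relaxation limit is treated in [7]. We know of no necessary and sufficient condition for the nonlinear residual estimate, and of no sharp criterion at large amplitude.

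Our approach is to average the approximation over a length proportional to $\varepsilon$ and to add nonlocal corrections to its entropy (Proposition 3.1). This yields the exact local condition (Theorem 3.3) and a criterion free of smallness assumptions (Theorem 3.4). For shallow water, the mechanical energy satisfies that criterion only on part of the stable region. We find an entropy, generally of fractional degree, that satisfies it on the whole region. This gives the critical Froude number (Theorem 4.2).

Section 2 formulates the problem, Section 3 contains the general theory, Section 4 treats shallow water and gas dynamics, and Section 5 concludes. Appendix A contains the Fourier analysis.

## 2. Relaxation with a matrix of speeds

Throughout, $A$ is symmetric positive definite and $B=A^2$. The flux is smooth on an open convex set, $\mathcal U$ is a compact convex subset, and $(\eta,q)$ is a $C^3$ entropy pair with $\eta''>0$. In particular $\eta''Df$ is symmetric.

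### 2.1. Residuals, stability and selection

A pair $(u,v)$ on $\Pi=[0,T]\times\mathbb R$ is *admissible* if it is bounded and Lipschitz and $u$ takes values in $\mathcal U$. These bounds need not be uniform in $\varepsilon$. A tanh network whose output layer confines $u$ to $\mathcal U$ is admissible. The residuals are
$$R_u=u_t+v_x,\qquad R_v=\varepsilon(v_t+Bu_x)-f(u)+v .$$

**Definition 2.1.** (i) $A$ is *residual-stable on $\mathcal U$* if for all $T,L>0$ there is $C$ such that, for all small $\varepsilon$ and all admissible pairs $(u,v)$, $(\bar u,\bar v)$ with $\operatorname{Lip}\bar u\le L$,
$$\sup_{t\le T}\|(e,d)(t)\|_{L^2}\le C\Big(\|(e,d)(0)\|_{L^2}+\|R_1\|_{L^2(\Pi)}+\varepsilon^{-1/2}\|R_2\|_{L^2(\Pi)}\Big). \tag{2.1}$$
Here $e=u-\bar u$, $d=v-\bar v$, $R_1=R_u-\bar R_u$ and $R_2=R_v-\bar R_v$.

(ii) A family of admissible pairs $(u^\varepsilon,v^\varepsilon)$, $\varepsilon\to0$, is *consistent* if
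$$u^\varepsilon(0)-u_0,\qquad v^\varepsilon(0)-f(u_0),\qquad R_u,\qquad \varepsilon^{-1/2}R_v$$
tend to zero in $L^2$ after multiplication by $\operatorname{sech}x$. We say that $A$ *selects $\eta$ on $\mathcal U$* if every $L^1_{\rm loc}$ limit point $u$ of every consistent family is a weak solution of (1.1) satisfying
$$\iint\big(\eta(u)\varphi_t+q(u)\varphi_x\big)+\int\eta(u_0)\varphi(0,\cdot)\ge0,\qquad 0\le\varphi\in C_c^\infty([0,T)\times\mathbb R). \tag{2.2}$$

The generalization error of [11] contains $\varepsilon^{-1}\|R_v\|$. Thus (2.1), with $(\bar u,\bar v)$ an exact solution, implies the estimate of [11, §3.3] for admissible networks, and needs no $H^1$ penalty.

### 2.2. Absence of a symmetrizer

For a real matrix $F$, put
$$\mathcal A=\begin{pmatrix}0&I\\B&0\end{pmatrix},\qquad \mathcal Q=\begin{pmatrix}0&0\\F&-I\end{pmatrix},\qquad M(\xi)=-i\xi\mathcal A+\mathcal Q .$$
When $F=Df(u_*)$, $M$ is the symbol of (1.2) with $\varepsilon=1$, linearized at $u_*$. The next observation shows why the scalar proof does not extend.

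**Proposition 2.2.** *If a symmetric $\mathcal A_0>0$ makes $\mathcal A_0\mathcal A$ symmetric and $\mathcal A_0\mathcal Q+\mathcal Q^\top\mathcal A_0\le0$, then $FB=BF$.*

*Proof.* Write $\mathcal A_0=\begin{pmatrix}P_1&P_2\\P_2^\top&P_3\end{pmatrix}$. The first condition says that $P_2$ and $P_2B$ are symmetric and $P_1=BP_3$. Hence $P_2$ and $P_3$ commute with $B$. Testing the second condition on $(p,Fp+\gamma)$ gives $((P_2+P_3F)p+P_3\gamma)\cdot\gamma\ge0$ for all $p,\gamma$. Therefore $F=-P_3^{-1}P_2$. ∎

### 2.3. The matrix sub-characteristic condition

Let $F=Df(u_*)$ have real eigenvalues $\lambda_1<\dots<\lambda_n$, with left and right eigenvectors satisfying $\mathbf l_j\mathbf r_k=\delta_{jk}$. For an eigenvalue $a$ of $A$, let $F_a$ be the orthogonal compression of $F$ to $\ker(A-a)$. Condition **(S)** at $u_*$ consists of three requirements.

- **(S1)** $\beta_k:=\mathbf l_kB\mathbf r_k-\lambda_k^2>0$ for every $k$.
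- **(S2)** For every $a$, the eigenvalues of $F_a$ have real part in $(-a,a)$.
- **(S3)** $\det\big(\xi(B-s^2)+i(F-s)\big)\ne0$ for all real $s$ and $\xi\neq0$.

For $A=aI$ this reduces to $|\lambda_k|<a$. The following linear lemma is a version of criteria in [5, 12] and is proved in Appendix A.

**Lemma 2.3.** *Let $\rho=\xi^2/(1+\xi^2)$. Each of the following, for some $c,C>0$, is equivalent to (S):*

*(a) every eigenvalue $\zeta$ of $M(\xi)$ satisfies $\operatorname{Re}\zeta\le-c\rho$;*

*(b) $|e^{tM(\xi)}|\le Ce^{-c\rho t}$ for $t\ge0$.*

**Proposition 2.4.** *Let $n=2$ and $A=\operatorname{diag}(a_1,a_2)$ with $a_1\ne a_2$. Then (S) holds if and only if $\beta_1,\beta_2>0$ and $|F_{ii}|<a_i$ for $i=1,2$.*

*Proof.* The stated inequalities are (S1) and (S2), so we must derive (S3). Assume $a_1<a_2$. The determinant is $\xi^2D_4+i\xi D_3-D_2$, where
$$D_4=(a_1^2-s^2)(a_2^2-s^2),\qquad D_2=(s-\lambda_1)(s-\lambda_2),$$
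$$D_3=(a_1^2-s^2)(F_{22}-s)+(a_2^2-s^2)(F_{11}-s).$$
The signs of $D_3$ at $\pm a_1,\pm a_2$ show that its roots satisfy $-a_2<s_1<-a_1<s_2<a_1<s_3<a_2$. Since $D_3=\operatorname{tr}(\operatorname{adj}(F-s)(B-s^2))$, we have
$$D_3(\lambda_1)=(\lambda_2-\lambda_1)\beta_1>0>(\lambda_1-\lambda_2)\beta_2=D_3(\lambda_2).$$
This forces $s_1<\lambda_1<s_2<\lambda_2<s_3$. Hence $D_2$ and $D_4$ have opposite signs at each $s_j$, and the determinant cannot vanish. ∎

## 3. Theoretical analysis

### 3.1. A corrected entropy inequality

In this subsection $F$ is any real matrix and $K$ is an antisymmetric one. Set
$$Q_u(p,r)=r\cdot\eta''(u)r-p\cdot\eta''(u)Bp+2p\cdot Kr .$$
We assume the following, with constants $c_0,\delta>0$.

- **(H1)** There is a measurable Hermitian matrix $S(\xi)$ with $c_0\le S\le c_0^{-1}$ and $2\operatorname{Re}\langle SMZ,Z\rangle\le-|r-Fp|^2$ for all $\xi\ne0$ and $Z=(p,r)\in\mathbb C^{2n}$.
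- **(H2)** $Q_u(p,Fp)\le-c_0|p|^2$ for all $u\in\mathcal U$ and $p\in\mathbb R^n$.
- **(H3)** $|Df-F|\le\delta$ on $\mathcal U$.

Take two pairs as in Definition 2.1(i). For $N\ge1$ and $\ell=N\varepsilon$, define
$$\Lambda\phi(x)=\int_0^\infty e^{-\sigma}\phi(x-\ell\sigma)\,d\sigma,\qquad\text{so that}\quad \ell\,\partial_x\Lambda=I-\Lambda .$$
Then $U=\Lambda u$ and $\bar U=\Lambda\bar u$ take values in $\mathcal U$. Put
$$y=\Lambda e,\quad z=\Lambda d,\quad p=\varepsilon y_x=\frac{e-y}N,\quad r=\varepsilon z_x=\frac{d-z}N,\quad G=z-f(U)+f(\bar U),$$
and write $Z=(p,r)$, $\Xi=(p,r,G)$. The relative entropy and its flux are
$$\hat\eta=\eta(U)-\eta(\bar U)-\eta'(\bar U)\cdot y,\qquad \hat q=q(U)-q(\bar U)-\eta'(\bar U)\cdot(f(U)-f(\bar U)).$$
Let $\chi(t,x)>0$ be a $C^1$ weight, exponentially decaying in $x$, with $|\chi_t|+|\chi_x|\le\kappa\chi$. In §§3.1–3.2 we write $\|\phi\|=\|\chi\phi\|_{L^2(\mathbb R)}$. If $\kappa\ell\le1/2$, then $\|\Lambda\phi\|\le2\|\phi\|$.

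**Proposition 3.1.** *There are $N$ and $\delta_0>0$, depending only on $B,F,K,c_0$ and on upper bounds for $\operatorname{diam}\mathcal U$, $|\eta''|$, $|(\eta'')^{-1}|$ and $|\eta'''|$ on $\mathcal U$, with the following property. Assume (H1)–(H3) with $\delta\le\delta_0$, and let $\varepsilon(1+L+\kappa)$ be sufficiently small. Then there is a functional $E(t)$, comparable to $\|e\|^2+\|d\|^2$, such that*
$$\Big|E-\int\chi^2\hat\eta\Big|\le C'\|\Xi\|(\|e\|+\|\Xi\|), \tag{3.1}$$
$$\begin{aligned}\frac{dE}{dt}+\frac c\varepsilon\|\Xi\|^2\le{}&\int\big(\hat\eta\,(\chi^2)_t+\hat q\,(\chi^2)_x\big)\\&+C'\Big((L+\varepsilon\kappa^2)\|e\|^2+\|e\|\|R_1\|+\varepsilon\|R_1\|^2+\frac{\|R_2\|^2}\varepsilon\Big).\end{aligned} \tag{3.2}$$
*The constants are independent of $\varepsilon$, $L$, $\chi$ and the pairs.*

*Proof.* Constants $c,C,c_j,C_j$ have the same dependence as $\delta_0$ and do not depend on $N$. Constants $C'$, and those implicit in terms containing $L|y|$, may also depend on $N$ and $f$.

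*Step 1: commutators.* Let $\tilde f(u)=f(u)-Fu$. For $b,\bar b,b',\bar b'\in\mathcal U$, integration along the segments $[b',b]$ and $[\bar b',\bar b]$ gives
$$|\tilde f(b)-\tilde f(\bar b)-\tilde f(b')+\tilde f(\bar b')|\le\delta\,|(b-\bar b)-(b'-\bar b')|+C'|\bar b-\bar b'|\big(|b-\bar b|+|b'-\bar b'|\big).$$
We apply this under the integrals defining
$$\mathcal C_1=\Lambda(f(u)-f(\bar u))-f(U)+f(\bar U),\qquad \mathcal C_2=N^{-1}(I-\Lambda)(\tilde f(u)-\tilde f(\bar u)).$$
The linear part of $f$ cancels in $\mathcal C_1$. Both $\bar u(x)$ and $\bar U(x)$ lie within $L\ell(1+\sigma)$ of $\bar u(x-\ell\sigma)$. Moreover $e=y+Np$, so
$$e(x-\ell\sigma)-y(x)=Np(x-\ell\sigma)-N\int_0^\sigma p(x-\ell\sigma')\,d\sigma'.$$
The modulus of this expression, integrated against $e^{-\sigma}d\sigma$, is at most $2N\Lambda|p|$. Therefore
$$\|\mathcal C_1\|+\|\mathcal C_2\|\le C\delta N\|p\|+C'\varepsilon L\|e\|.$$

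*Step 2: the averaged system.* Subtracting the equations and applying $\Lambda$ gives
$$y_t+z_x=\Lambda R_1,\qquad \varepsilon z_t+Bp=-G+\mathcal C_1+\Lambda R_2 .$$
Applying $\varepsilon\partial_x\Lambda$ instead gives
$$p_t+r_x=N^{-1}(I-\Lambda)R_1,\qquad \varepsilon(r_t+Bp_x)=Fp-r+\mathcal C_2+N^{-1}(I-\Lambda)R_2 .$$
Let $\mathcal E$ denote any function with
$$\|\mathcal E\|\le C\delta N\|\Xi\|+C'\big(\|R_2\|+\varepsilon\|R_1\|+\varepsilon L\|e\|\big).$$
For $\partial=\partial_t$ or $\partial_x$ we have $\partial(f(U)-f(\bar U))=Df(U)\partial y+O(L|y|)$. It follows that
$$\varepsilon(Z_t+\mathcal AZ_x)=\mathcal QZ+\mathcal E,\qquad \varepsilon G_t=-G-Bp+Fr+\mathcal E,\qquad \varepsilon G_x=r-Fp+\mathcal E. \tag{3.3}$$

*Step 3: balance laws.* Put $H=\eta''(U)$ and $\psi=\eta'(U)-\eta'(\bar U)$. Regard $\hat\eta,\hat q$ as functions of $(\bar U,y)$. Their $y$-derivatives are $\psi^\top$ and $\psi^\top Df(U)$. Their $\bar U$-derivatives are $O(|y|^2)$, where for $\hat q$ we use the symmetry of $\eta''Df$. Since $\psi_x=Hp/\varepsilon+O(L|y|)$,
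$$\hat\eta_t+(\hat q+\psi\cdot G)_x=\varepsilon^{-1}p\cdot HG+\psi\cdot\Lambda R_1+O\big(L|y|(|y|+|G|)\big). \tag{3.4}$$

The first term on the right has no sign, and we cancel it as follows. Averaging gives $|p|+|\varepsilon U_x|\le C/N$, and $\varepsilon U_t=-r+\varepsilon\Lambda R_1+\varepsilon\bar U_t$. These bounds control the terms $p\cdot H_tG$ and $r\cdot H_xG$. Also $HF$ is symmetric up to $O(\delta)$. Thus (3.3) yields
$$\varepsilon\big[(p\cdot HG)_t+(r\cdot HG)_x\big]=-p\cdot HG+r\cdot Hr-p\cdot HBp+O\big((N^{-1}+\delta+\varepsilon L)|\Xi|^2+|\Xi||\mathcal E|\big). \tag{3.5}$$
Antisymmetry of $K$ gives
$$(y\cdot Kp)_t+(y\cdot Kr)_x=2\varepsilon^{-1}p\cdot Kr+\Lambda R_1\cdot Kp+N^{-1}y\cdot K(I-\Lambda)R_1. \tag{3.6}$$
Finally, let $\mathbf S$ be the Fourier multiplier with symbol $S(\varepsilon\xi)$. By (3.3), (H1) and Plancherel's theorem,
$$\varepsilon\,\partial_t|G|^2\le-|G|^2+C_1|Z|^2+2|G||\mathcal E|, \tag{3.7}$$
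$$\varepsilon\frac d{dt}\langle\mathbf S\chi Z,\chi Z\rangle_{L^2}\le-\|r-Fp\|^2+C\|Z\|\big(\|\mathcal E\|+\varepsilon\kappa\|Z\|\big). \tag{3.8}$$

*Step 4: choice of constants.* By (H2), $Q_U(p,r)\le-2c_1|Z|^2+C_2|r-Fp|^2$. Set $\theta=c_1/C_1$ and
$$E=\int\chi^2\big(\hat\eta+p\cdot HG+y\cdot Kp+\theta|G|^2\big)+\mu\langle\mathbf S\chi Z,\chi Z\rangle_{L^2}.$$
Fix $\mu\ge C_2$ so large that $E$ is comparable to $\|y\|^2+\|\Xi\|^2$. This choice is independent of $N$. Since $e=y+Np$ and $d=G+Nr+O(|y|)$, for fixed $N$ the functional is also comparable to $\|e\|^2+\|d\|^2$, and (3.1) holds.

Add (3.4)–(3.8) with the corresponding weights. Writing $J$ for the integral in (3.2), we obtain
$$\begin{aligned}\frac{dE}{dt}+\frac{4c}\varepsilon\|\Xi\|^2\le J&+\frac C\varepsilon\big(N^{-1}+\delta+\varepsilon L+\varepsilon\kappa\big)\|\Xi\|^2+\frac C\varepsilon\|\Xi\|\|\mathcal E\|\\&+C'\|e\|\big(L\|e\|+(L+\kappa)\|\Xi\|+\|R_1\|\big).\end{aligned}$$
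Choose $N$ large, then $\delta_0N$ small, and then $\varepsilon(1+L+\kappa)$ small. Young's inequality gives (3.2). ∎

The correction $p\cdot HG$ adapts the wave-equation multiplier of [1, 18]. The term $y\cdot Kp$ is a compensator of the kind used by Shizuta and Kawashima [15].

### 3.2. From the inequality to stability and selection

We use the following compensated-compactness theorem for $n=2$. Suppose $U^\varepsilon$ takes values in $\mathcal U$, and $\tilde\eta(U^\varepsilon)_t+\tilde q(U^\varepsilon)_x$ is precompact in $H^{-1}_{\rm loc}$ for every $C^2$ entropy pair. Then $U^\varepsilon$ is precompact in $L^1_{\rm loc}$ in either of two cases.

- **(C1)** $\mathcal U$ is a small ball on which (1.1) is strictly hyperbolic and genuinely nonlinear ([4], [14, Ch. 9]).
- **(C2)** (1.1) is the shallow-water system, that is, isentropic gas dynamics with exponent $2$ ([9]).

**Proposition 3.2.** *Under (H1)–(H3) with $\delta\le\delta_0$, the matrix $A$ is residual-stable and selects $\eta$ on $\mathcal U$. In cases (C1) and (C2), consistent families are precompact in $L^1_{\rm loc}$.*

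*Proof.* Take $\chi=\operatorname{sech}\kappa x$ with $\kappa\le1$. The integral in (3.2) is at most $C'\kappa\|e\|^2$. Grönwall's inequality gives (2.1) in the weighted norms, and we let $\kappa\to0$.

Now take a consistent family, and compare it with a constant pair $(u_*,f(u_*))$, $u_*\in\mathcal U$. Then $L=0$ and $e$ is bounded. With $\chi=\operatorname{sech}x$, (3.2) gives
$$\int_0^T\|\Xi\|^2\,dt\le C'\varepsilon. \tag{3.9}$$
Hence $u^\varepsilon-U=Np$ and $v^\varepsilon-f(U)=G+Nr$ tend to zero in $L^2_{\rm loc}$. Every limit point is therefore a weak solution of (1.1).

Next take $\chi^2=\varphi+\alpha\operatorname{sech}^2x$, with $\varphi$ as in (2.2) and $\alpha>0$. The data converge and $\Lambda\to I$ strongly, so $\|\Xi(0)\|\to0$. Integrate (3.2) in time, and use $E(T)\ge0$ and (3.1) at $t=0$. Letting $\varepsilon\to0$ and then $\alpha\to0$ gives (2.2) for $\eta$ minus an affine function. The affine part drops out by the weak formulation.

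Finally, every $C^2$ entropy pair satisfies
$$\tilde\eta(U)_t+\tilde q(U)_x=-(\tilde\eta'(U)\cdot G)_x+\tilde\eta'(U)\cdot\Lambda R_1+\varepsilon^{-1}p\cdot\tilde\eta''(U)G .$$
By (3.9), the first term tends to zero in $H^{-1}_{\rm loc}$ and the others are bounded in $L^1_{\rm loc}$. The left side is bounded in $W^{-1,\infty}$. Murat's lemma [14, Ch. 9] gives its precompactness in $H^{-1}_{\rm loc}$. ∎

### 3.3. Small oscillations: the exact condition

**Theorem 3.3.** *Let (1.1) be strictly hyperbolic at $u_*$. Then $A$ is residual-stable on some ball centered at $u_*$ if and only if (S) holds at $u_*$. In that case $A$ also selects $\eta$ on a ball, and in case (C1) consistent families are precompact.*

*Proof. Sufficiency.* Let $F=Df(u_*)$ and $H_*=\eta''(u_*)$. For $\xi\ne0$, write $Z(t)=(p,r)(t)=e^{tM(\xi)}Z_0$ and $\gamma=r-Fp$. Define
$$\langle S(\xi)Z_0,Z_0\rangle=\int_0^\infty\big(|\gamma|^2+\rho|Z|^2\big)\,dt .$$
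Differentiating along the flow gives the inequality in (H1). To bound $S$, note that
$$p'=-i\xi(Fp+\gamma),\qquad \gamma'=-\gamma+O(|\xi||Z|).$$
Lemma 2.3 gives $\rho\int|Z|^2\le C|Z_0|^2$, which bounds $S$ above for $|\xi|\ge1$. For $|\xi|\le1$, the equation for $\gamma$ also gives $\int|\gamma|^2\le C|Z_0|^2$. For the lower bound, integrate over $(0,\infty)$ the inequalities
$$\Big|\frac d{dt}\big(\langle H_*p,p\rangle+|\gamma|^2\big)\Big|\le C(|\gamma|^2+\xi^2|Z|^2),\qquad \Big|\frac d{dt}\big(|Ap|^2+|r|^2\big)\Big|\le C|Z|^2,$$
using the first for $|\xi|\le1$ and the second for $|\xi|\ge1$. This proves (H1).

Choose the $\mathbf r_k$ orthonormal for $H_*$, so that $\mathbf l_k=\mathbf r_k^\top H_*$. Define the antisymmetric matrix $K$ by
$$\mathbf r_j\cdot K\mathbf r_k=\frac{\mathbf l_jB\mathbf r_k+\mathbf l_kB\mathbf r_j}{2(\lambda_k-\lambda_j)},\qquad j\ne k .$$
The cross terms in $Q_{u_*}(p,Fp)$ cancel, leaving $-\sum_k\beta_k(\mathbf l_kp)^2$. By (S1), hypothesis (H2) holds on a ball. We may shrink the ball without changing $\delta_0$, so (H3) can be arranged. Proposition 3.2 now applies.

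*Necessity.* Apply (2.1) to $(u_*+\sigma e,f(u_*)+\sigma d)$ and the constant pair, with $e,d$ smooth and rapidly decaying in $x$. Letting $\sigma\to0$ gives (2.1) for the linearized system. Take $R_1=0$ and zero data, rescale $(t,x)$ by $\varepsilon$, and localize in frequency. Since $T/\varepsilon$ is arbitrarily large, we find that for every $\xi$ and $t>0$,
$$Z'=M(\xi)Z+(0,R),\quad Z(0)=0\qquad\Longrightarrow\qquad |Z(t)|^2\le C\int_0^t|R|^2 .$$
Let $\zeta$ be an eigenvalue of $M(\xi)$, $\xi\ne0$. There is a unit row vector $l$ with $l(\zeta^2+\zeta+i\xi F+\xi^2B)=0$. For $Z=(p,r)$, the scalar $\omega=l\big(r+i(1+\zeta)p/\xi\big)$ satisfies $\omega'=\zeta\omega+lR$. Maximizing $|\omega(t)|$ over $R$ of unit norm, and using $|\zeta|\le C(1+|\xi|)$, gives
$$\int_0^te^{2t'\operatorname{Re}\zeta}\,dt'\le C\Big(1+\frac{|1+\zeta|^2}{\xi^2}\Big)\le\frac C\rho\qquad\text{for all }t .$$
Hence $\operatorname{Re}\zeta\le-c\rho$, and Lemma 2.3 gives (S). ∎

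### 3.4. Large oscillations and large speeds

**Theorem 3.4.** *Let $A_0$ be symmetric positive definite, and suppose $p\cdot\eta''(u)A_0^2p>0$ for all $u\in\mathcal U$ and $p\ne0$. Then for all sufficiently large $\tau$, the conclusions of Proposition 3.2 hold on $\mathcal U$ for $A=\tau A_0$.*

*Proof.* The substitution $x=\tau x'$, $v=\tau v'$ replaces $(A,f,q)$ by $(A_0,f/\tau,q/\tau)$ and preserves the properties in Definition 2.1. Take $F=K=0$ and $S=\frac12\operatorname{diag}(A_0^2,I)$. Then (H1) and (H2) hold with constants independent of $\tau$. Since $\delta_0$ does not depend on the flux, (H3) holds once $\tau\ge\max_{\mathcal U}|Df|/\delta_0$. ∎

### 3.5. Expansion shocks

The next argument is the center-manifold reduction of [12], applied to (1.2).

**Proposition 3.5.** *Let $n=2$. Suppose that $\nabla\lambda_k\cdot\mathbf r_k\neq0$ and $\beta_k<0$ at $u_*$, and that $B-\lambda_k^2$ is invertible there. Then every ball centered at $u_*$ carries a consistent family of exact solutions of (1.2) converging to a shock with $\lambda_k(u_-)<s<\lambda_k(u_+)$.*

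*Proof.* Drop the index $k$ and normalize $\nabla\lambda\cdot\mathbf r=1$. The pair $u=V((x-st)/\varepsilon)$, $v=f(u_*)+s(u-u_*)$ solves (1.2) exactly when
$$(B-s^2)V'=f(V)-f(u_*)-s(V-u_*).$$
At $V=u_*$, $s=\lambda$, the linearization has null vectors $\mathbf r$ and $\mathbf l(B-\lambda^2)$, whose product is $\beta\ne0$. So zero is a simple eigenvalue, and the other eigenvalue is real and nonzero.

On the center manifold with parameter $s$, use the coordinate $\omega=\mathbf l(B-\lambda^2)(V-u_*)/\beta$. Then $V-u_*=\omega\mathbf r+O(\omega^2+|\omega||s-\lambda|)$. Multiplying the equation by $\mathbf l$ gives
$$\beta\,\omega'=\omega\Big(\lambda-s+\tfrac12\omega+O\big(\omega^2+(s-\lambda)^2\big)\Big).$$
For $s$ slightly above $\lambda$, the right side has a second simple zero near $2(s-\lambda)$ and is negative between the two zeros. As $\beta<0$, an orbit runs from $u_-=u_*$ to a state $u_+$ with $\lambda(u_+)=\lambda+2(s-\lambda)+O((s-\lambda)^2)>s$. It approaches both ends exponentially, so the initial error is $O(\varepsilon^{1/2})$ in $L^2$. ∎

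*Remark 3.6.* If $\beta_k>0$, the orbit is reversed and gives a Lax shock. Thus the selection statements above do cover families with discontinuous limits.

## 4. Applications

### 4.1. Shallow-water equations

Let $u=(h,m)$ with $h>0$, and $f=(m,\,m^2/h+gh^2/2)$. Write $w=m/h$, $c=\sqrt{gh}$ and $\mathrm{Fr}=|w|/c$. The eigenvalues are $w\pm c$, with $\mathbf r_\pm=(1,w\pm c)$. For $A=\operatorname{diag}(a_1,a_2)$ with $a_1\ne a_2$, Proposition 2.4 shows that (S) is
$$2|w|<a_2,\qquad \beta_\pm=\frac{a_1^2+a_2^2}2\pm\frac{a_2^2-a_1^2}2\,\frac wc-(w\pm c)^2>0. \tag{4.1}$$

Condition (1.3) is not sufficient. At $c=1$, $w=2$ the characteristic speeds are $1$ and $3$, and both $5I$ and $10I$ satisfy (S). For $A=\operatorname{diag}(5,10)$, the eigenvalues in (1.3) are $(115\pm\sqrt{3289})/2>0$, yet $\beta_-=-27/2$. Nor is it necessary: at $c=1$, $w=0$, the matrix $\operatorname{diag}(1/2,2)$ satisfies (4.1) and violates (1.3).

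Fix $A_0=\operatorname{diag}(a_1,a_2)$. By (4.1), a state satisfies (S) for all large multiples of $A_0$ exactly when
$$\mathrm{Fr}<\mathrm{Fr}_*:=\frac{a_1^2+a_2^2}{|a_1^2-a_2^2|}.$$
To apply Theorem 3.4 we need a single entropy that works on this entire region. We look for it among the weak entropies of [10],
$$\eta_\nu=\frac h{(2\nu+1)(2\nu+2)}\int_{-1}^1|w+2c\sigma|^{2\nu+2}\sqrt{1-\sigma^2}\,d\sigma .$$
The case $\nu=0$ is a multiple of the mechanical energy. For $\nu\ge1$ the function $\eta_\nu$ is $C^4$.

**Lemma 4.1.** *If $\mathrm{Fr}_*\ge\sqrt2$, there is $\nu\in(1,3)$ such that $\eta_\nu''>0$ on $\{h>0\}$, and $p\cdot\eta_\nu''A_0^2p>0$ for all $p\ne0$ at every state with $\mathrm{Fr}<\mathrm{Fr}_*$.*

*Proof. Step 1: reduction to one variable.* Put $X=w/c$ and
$$I_j(X)=\int_{-1}^1\sigma^j|X+2\sigma|^{2\nu}\sqrt{1-\sigma^2}\,d\sigma,\qquad Y=I_1/I_0 .$$
For $\nu\ge1$, the function $Y$ is $C^2$ and odd, and $0<Y<1$ for $X>0$. Differentiating $\eta=\eta_\nu$ in $(h,m)$ gives the first two of the identities
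$$\eta_{mm}=c^{2\nu}I_0/h,\qquad \eta_{hm}=-c(X-Y)\eta_{mm},\qquad \eta_{hh}=c^2(1+X^2-2XY)\eta_{mm}.$$
The third follows from $\mathbf r_+\cdot\eta''\mathbf r_-=0$. Thus $\det\eta''=c^2(1-Y^2)\eta_{mm}^2>0$, and $\eta''>0$.

The form $p\cdot\eta''A_0^2p$ is positive definite exactly when $4a_1^2a_2^2\eta_{hh}\eta_{mm}>(a_1^2+a_2^2)^2\eta_{hm}^2$. This is equivalent to $\Phi(X)<\mathrm{Fr}_*^2$, where
$$\Phi=1+\frac{(X-Y)^2}{1-Y^2}=X^2+\frac{(1-XY)^2}{1-Y^2}. \tag{4.2}$$
Since $\Phi$ is even, we take $X\ge0$.

*Step 2: the shape of $Y$.* Homogeneity gives $XI_j'+2I_{j+1}'=2\nu I_j$, and integration by parts gives $I_1=\frac23(I_0'-I_2')$. Eliminating $I_2'$ and solving for $I_0',I_1'$ yields
$$(1-X^2/4)\,Y'=\nu-\tfrac34XY-(\nu+\tfrac32)Y^2. \tag{4.3}$$
Differentiating once more,
$$(1-X^2/4)\,Y''=-\big((2\nu+3)Y+X/4\big)Y'-\tfrac34Y .$$
So on $(0,2)$ we have $Y''<0$ wherever $Y'\ge0$. For $X>2$, $Y'$ is the covariance of $\sigma$ and the decreasing function $2\nu/(X+2\sigma)$ under the probability measure defining $Y$. It is therefore negative.

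Since $Y'(0)=\nu$, the function $Y$ is concave up to its maximum and decreases afterwards. Together with (4.3) at the maximum, this gives
$$Y\le\nu X,\qquad Y'\le Y/X,\qquad \frac{Y^2}{1-Y^2}\le\frac{2\nu}3. \tag{4.4}$$

*Step 3: the choice of $\nu$.* Let $W=XY-1$. The even moments of $2\sigma$ under the normalized semicircle weight are $1,1,2,5$. Hence
$$W\big|_{\nu=1}=-\frac1{1+X^2},\qquad W\big|_{\nu=3}=\frac{2X^6+5X^4-15X^2-5}{X^6+15X^4+30X^2+5}.$$
The last numerator equals $1$ at $X^2=2$ and increases thereafter. By continuity we can fix $\nu\in(1,3)$ with $W(\mathrm{Fr}_*)=0$.

We claim that $W$ has no other positive zero. We have $W(0)=-1$, and expansion of the integrals gives $W(\infty)=\nu-1>0$. Define $X_c>0$ by $X_c^2=(\nu+\frac12)/(\nu-1)$. Then (4.3) becomes
$$X(1-X^2/4)\,W'=(\nu-1)(X^2-X_c^2)-W\big(X^2+2\nu+2+(\nu+\tfrac32)W\big). \tag{4.5}$$
Let $\mathcal I$ be the closed interval with endpoints $2$ and $X_c$. At a zero outside $\mathcal I$, (4.5) gives $W'<0$. In view of the signs at $0$ and $\infty$, it follows that $W<0$ to the left of $\mathcal I$ and $W>0$ to its right. This proves the claim if $X_c=2$.

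Suppose $X_c\ne2$. Then $W(2)\ne0$ by (4.5). If $W(X_c)=0$, then $W'(X_c)=0$ and $W''(X_c)$ has the sign of $2-X_c$. This contradicts the sign of $W$ just outside $\mathcal I$. So all zeros are interior to $\mathcal I$, where (4.5) gives $W'>0$ at each of them. The zero is therefore unique, and $XY<1$ on $[0,\mathrm{Fr}_*)$.

*Step 4: the bound on $\Phi$.* Let $0\le X<\mathrm{Fr}_*$. If $Y\ge X$, then (4.4) gives $0\le Y-X\le(1-1/\nu)Y$, and
$$\Phi\le1+\frac{2(\nu-1)^2}{3\nu}\le\frac{17}9<\mathrm{Fr}_*^2 .$$
If $Y<X$, this inequality persists on $[X,\mathrm{Fr}_*)$, because $Y/X$ is nonincreasing. On that interval $Y'<1$ and $0<1-XY<1-Y^2$. Consequently
$$\Phi'=\frac{2(X-Y)}{1-Y^2}\Big(1-Y'\,\frac{1-XY}{1-Y^2}\Big)>0 .$$
By (4.2), $\Phi(X)<\Phi(\mathrm{Fr}_*)=\mathrm{Fr}_*^2$. ∎

**Theorem 4.2 (Critical Froude number).** *Let $\mathcal U\subset\{h>0\}$ be compact and convex with nonempty interior, and let $A=\tau\operatorname{diag}(a_1,a_2)$ with $a_1\ne a_2$.*

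*(i) Suppose $\max_{\mathcal U}\mathrm{Fr}<\mathrm{Fr}_*$ and $\max(a_1/a_2,a_2/a_1)\le1+\sqrt2$. Then for all large $\tau$, $A$ is residual-stable on $\mathcal U$. Moreover, every consistent family has a subsequence converging to a weak solution that satisfies (2.2) for the entropy $\eta_\nu$ of Lemma 4.1. This inequality excludes expansion shocks of every strength.*

*(ii) Suppose $\max_{\mathcal U}\mathrm{Fr}>\mathrm{Fr}_*$. Then for every $\tau>0$, $A$ is not residual-stable on $\mathcal U$. Moreover, some consistent family of exact solutions converges to a shock that violates (2.2) for every entropy with $\eta''>0$ on $\{h>0\}$.*

*Proof.* We first recall Lax's identity [8]. Along a Hugoniot curve issuing from $u_-$, with right state $u$ and speed $s$,
$$d\big([q]-s[\eta]\big)=\big(\eta(u_-)-\eta(u)-\eta'(u)\cdot(u_--u)\big)\,ds .$$
Here $s=w_-\pm\sqrt{gh(h+h_-)/(2h_-)}$ is strictly monotone in $h$. Hence, if $\eta''>0$ on $\{h>0\}$, a $k$-shock satisfies the entropy inequality exactly when $s<\lambda_k(u_-)$.

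In (i), the bound on the ratio is equivalent to $\mathrm{Fr}_*\ge\sqrt2$. The assertions follow from Lemma 4.1, Theorem 3.4 and (C2).

In (ii), choose an interior point of $\mathcal U$ at which $\mathrm{Fr}>\mathrm{Fr}_*$ and neither $(w+c)^2$ nor $(w-c)^2$ is an eigenvalue of $B$. By (4.1), one of $\beta_\pm$ is negative there. Apply Theorem 3.3 and Proposition 3.5. ∎

*Remark 4.3.* The mechanical energy has $Y=0$, so by (4.2) it works only when $\mathrm{Fr}^2+1<\mathrm{Fr}_*^2$. For $\nu=1$ the condition is
$$\mathrm{Fr}^2+(1+\mathrm{Fr}^2+\mathrm{Fr}^4)^{-1}<\mathrm{Fr}_*^2 .$$
If this holds on $\mathcal U$, the conclusions of (i) hold with $\eta_1$ for any ratio $a_2/a_1$.

### 4.2. Sod shock tube

Consider the Euler equations with adiabatic exponent $\gamma$, velocity $w$ and sound speed $c$. The contact field has
$$\mathbf r_2=(1,w,w^2/2),\qquad \mathbf l_2=(1,0,0)-\frac{\gamma-1}{c^2}\,(w^2/2,-w,1).$$
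For $A=\operatorname{diag}(a_1,a_2,a_3)$ this gives
$$\beta_2=a_1^2-\frac{(\gamma-1)w^2}{2c^2}\,(a_1^2-2a_2^2+a_3^2)-w^2 .$$
Whenever the gas moves, increasing $a_3$ alone eventually destroys residual stability.

In the Sod problem of [11], the state to the left of the contact has density $1.993$, velocity $0.464$ and pressure $1.693$. There $(\gamma-1)w^2/(2c^2)>0.036$. For $A=\tau\operatorname{diag}(1,2,8)$ we obtain $\beta_2<-\tau^2$, so (2.1) fails near this state for every $\tau$. On the other hand, (1.3) holds on any compact set of states once $\tau$ is large.

## 5. Conclusion

With unequal speeds, the sub-characteristic condition for (1.2) is (S). Near a strictly hyperbolic state it is equivalent to the $\varepsilon$-uniform residual estimate, and it enforces the entropy inequality in the limit. Raising one speed can violate it. For shallow water with large speeds of ratio at most $1+\sqrt2$, the local threshold $\mathrm{Fr}_*$ remains exact at arbitrary amplitude.

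Three limitations remain. Confinement to $\mathcal U$ is a hypothesis: it can be built into a network, but we have not proved it for exact solutions of (1.2). Convergence past shocks is along subsequences. Finally, for speed ratios above $1+\sqrt2$, the large-amplitude question is open between the bound of Remark 4.3 and $\mathrm{Fr}_*$.

## Appendix A. Proof of Lemma 2.3

The eigenvalues of $M(\xi)$ are the roots of $\det(\zeta^2+\zeta+i\xi F+\xi^2B)$. Substituting $\zeta=-is\xi$ shows that (S3) excludes exactly the imaginary roots with $\xi\ne0$.

The matrix $M(0)$ has semisimple eigenvalues $0$ and $-1$. For small $\xi$, an analytic change of basis splits $M$ into the blocks $-I+O(\xi)$ and $\xi(-iF+O(\xi))$. Since $F$ has simple eigenvalues, the second block is analytically diagonalizable. Substitution in the determinant gives its eigenvalues,
$$\zeta_k=-i\lambda_k\xi-\beta_k\xi^2+O(\xi^3). \tag{A.1}$$

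For large $|\xi|$, use the variables $r\pm Ap$, split along the eigenspaces of $A$. A further change of basis $I+O(1/\xi)$ reduces $M$ to the blocks
$$\mp ia\xi-\tfrac12\big(I\mp F_a/a\big)+O(1/\xi). \tag{A.2}$$

By (A.1) and (A.2), property (a) implies (S). Conversely, (S1) and (S2) give (b) for small and for large $|\xi|$. By (S3) and continuity, the spectrum stays in the open left half-plane for all $\xi\ne0$. Compactness then gives (b) at the remaining frequencies. Finally, (b) implies (a). ∎
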